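\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\sig}{\mathit{sig}}
\newcommand{\lev}{\mathit{level}}
\newcommand{\vac}{\mathit{vacant}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\pay}{\mathit{pay}}
\newcommand{\offer}{\mathit{offer}}
\newcommand{\zero}{\mathbf{0}}

\title{Strategyproof Mechanisms for All Solvable Blocking Rules in Two-Sided Matching with Indifferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask which notions of stability can be achieved by a mechanism that is strategyproof for the men when the men report weak preferences. The known mechanisms for Pareto-stability combine deferred acceptance with the maximization of a fixed objective. We show that the objective can be replaced by a bare existence assumption. Let each possible match carry a public label from a finite set. A \emph{blocking rule} is an arbitrary list of the multisets of label changes that entitle the women to overturn a matching, given the consent of the men they recruit. It need not be transitive or even acyclic. A rule is \emph{solvable} if every labeled bipartite graph has an unblocked matching, including when a coverable set of women is required to be matched. We prove that every solvable rule is implemented by a deterministic group strategyproof mechanism, namely the Gale--Shapley algorithm on a suitable multigraph. If markets may contain women who must be matched whenever possible, solvability is also necessary. The theorem recovers the existence of a strategyproof Pareto-stable marriage mechanism, and it gives mechanisms for refinements of Pareto-stability that no fixed ranking of the matchings can guarantee. The multigraph may be exponentially large.
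\end{abstract}

\section{Introduction}
\label{sec:intro}

For the marriage model with strict preferences, the deferred acceptance (DA) algorithm of Gale and Shapley~\cite{GS} settles two questions at once. It shows that a stable matching always exists, and it selects one in such a way that no man gains by misreporting~\cite{DF,Roth}. No stable mechanism gives this guarantee to both sides~\cite{Roth}. In this paper only the men report preferences, and \emph{strategyproof} always means strategyproof for the men. A mechanism is \emph{group strategyproof} if no set of men can misreport so that all of them strictly gain.

With indifferences, the two questions come apart. A matching is \emph{weakly stable} if it is individually rational and no man and woman strictly prefer each other to their partners. There is always a weakly stable matching that no other one improves for the men, but no strategyproof mechanism always finds one~\cite{EE08,Kesten}. The same is true of weakly stable matchings of maximum size~\cite{HMY}. A third notion, advocated by Sotomayor~\cite{Sot}, is \emph{Pareto-stability}, which is weak stability together with Pareto-optimality for all agents. Erdil and Ergin~\cite{EE17} and Chen and Ghosh~\cite{CG} compute Pareto-stable matchings by breaking ties and then making improvements. Domani\c{c}, Lam, and Plaxton~\cite{DLP} show that this approach is manipulable, and they give a different Pareto-stable mechanism that is strategyproof. In their mechanism each man proposes to a whole tier of his list, and the women respond with a maximum-weight matching.

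This result has been extended several times. The same authors~\cite{DLP2} establish group strategyproofness through the generalized assignment game of Demange and Gale~\cite{DG}. Igarashi et al.~\cite{IKK} add a fairness guarantee between colleges. Kawase and Sato~\cite{KS} allow each college any preference that has a gross substitutes representation. In all of these mechanisms, the tentative matching maximizes an objective that is fixed in advance, and the incentive analysis relies on the structure of that objective. This leaves open why Pareto-stability is compatible with strategyproofness, and which other notions are.

We answer this question for a broad class of notions. Each possible match carries a public \emph{label}, which may record a priority, a score, a distance, or the identities of the two agents. An \emph{objection} to a matching gives new partners to some of the women, using only men who like the new match at least as much as the old one. Its \emph{signature} is the multiset of label changes that the women undergo. A \emph{blocking rule} is any set of nonempty signatures, and a matching is stable under the rule if the men accept it and no objection to it has a signature in the set. For example, a rule may uphold an objection that gives one school a student of higher priority, or one that fills more seats, or one that lowers the cost of transport. It may also combine such demands from parties whose objectives conflict, in which case blocking can cycle.

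Suppose that the men are indifferent among all outcomes. Then a market is only a labeled bipartite graph, and incentives play no role. We call a rule \emph{solvable} if every such graph has an unblocked matching, and if this remains true when attention is restricted to the matchings that cover a given coverable set of women. Our main result is that every solvable rule has a group strategyproof mechanism that returns a stable matching for all weak preferences of the men. The output is also Pareto-optimal for the men among the matchings that give the women the same labels. If markets may contain \emph{critical} women, who must be matched whenever possible, the converse holds as well. Thus, in that model, a blocking rule has a strategyproof mechanism in every market if and only if its stable matchings always exist.

The existence of a group strategyproof Pareto-stable marriage mechanism now follows from the existence of a maximum-weight matching. As a new application, we take two unrelated weight functions. We obtain a group strategyproof mechanism under which no chain of consenting moves enlarges the matching, the first function decides which men are left out, and the second decides which seats are left empty. No fixed ranking of the matchings guarantees these properties, even when both functions represent the same strict preferences (Appendix~\ref{app:ranking}).

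Every mechanism that we construct replaces each edge by parallel copies, ranks the copies strictly, and runs DA. This device goes back to the discrete salaries of Crawford and Knoer~\cite{CK}, and under the name of edge duplication it has been applied to one matching problem after another~\cite{Yokoi,Csaji}. Our theorem shows that it solves every solvable rule. The closest general result for strict preferences is due to Hatfield, Kominers, and Westkamp~\cite{HKW}, who fix the stability notion and characterize the choice functions that guarantee a stable and strategyproof mechanism. In that setting existence alone is not enough~\cite{HM}. Our result has two limitations relative to~\cite{DLP,KS}. We do not obtain polynomial running time, and we do not cover general gross substitutes, where the value of a change depends on the students who stay.

Solvability provides unrelated solutions for different graphs, whereas strategyproofness requires the outcomes of different profiles to be coordinated. We get around this by solving only one graph. Section~\ref{sec:rules} constructs a large test market and shows that any solution of it reveals a system of ordinal prices. Section~\ref{sec:scales} turns these prices into a salary scale. Section~\ref{sec:marriage} runs DA on that scale and proves the main result, by showing that an objection to the outcome could be reproduced in the test market. Section~\ref{sec:apps} presents the applications.

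\section{Blocking Rules}
\label{sec:rules}

This section defines blocking rules and derives the consequences of solvability that we need. The preferences of the men do not enter until Section~\ref{sec:marriage}.

A \emph{template} is a finite bipartite multigraph. Its vertex classes $T$ and $S$ are the \emph{man types} and the \emph{woman types}, and its edges are the \emph{labels}. A label $\lambda$ joins the types $t(\lambda)$ and $s(\lambda)$. For a woman type $s$, let $\Lambda_s$ be the set of labels incident on $s$, and let $\Lambda_s^+$ consist of $\Lambda_s$ and a \emph{vacancy symbol} $\varnothing_s$.

A \emph{market} over the template consists of a finite bipartite multigraph with men $P$, women $Q$, and edges $E$, together with a set $Q_0 \subseteq Q$ of \emph{critical} women. Each agent has a type, and each edge has a label that joins the types of its endpoints. A market is \emph{ordinary} if $Q_0$ is empty.

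An \emph{assignment} $\nu$ gives each woman $q$ either an incident edge or $\varnothing$, denoted $\nu(q)$. The \emph{label of $q$ under $\nu$} is the label of $\nu(q)$, or the vacancy symbol of her type if $\nu(q) = \varnothing$. A \emph{matching} is an assignment that uses each man at most once. For a matching $\mu$ and a man $p$, we write $\mu(p)$ for his edge, or $\varnothing$ if he has none.

A \emph{change} is an ordered pair of distinct elements of $\Lambda_s^+$ for some $s$. For assignments $\mu$ and $\nu$, the \emph{signature} $\sig(\mu,\nu)$ is the multiset that contains the change $(\lambda,\lambda')$ once for each woman whose label is $\lambda$ under $\mu$ and $\lambda' \neq \lambda$ under $\nu$. A \emph{blocking rule} is a set $Z$, possibly infinite, of finite nonempty multisets of changes.

A rule $Z$ is \emph{solvable} if the following holds in every market over the template in which some matching covers $Q_0$: there is a matching $\mu$ covering $Q_0$ such that $\sig(\mu,\nu) \notin Z$ for every matching $\nu$ covering $Q_0$. We call such a matching $\mu$ a \emph{solution}.

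For example, give each label a real weight and each vacancy symbol weight zero. The associated \emph{weight rule} consists of the multisets of changes that increase the total weight. It is solvable, because a matching of maximum weight among those covering $Q_0$ is a solution.

\subsection{A Test Market}

For the rest of this section and in Section~\ref{sec:scales}, fix a solvable rule $Z$ and a positive integer $m$, and let $N = 2m$. The objects that we construct will serve every ordinary market with $m$ women.

The women of the test market are grouped into \emph{sites}. All women of a site have the same type. A site $a$ of type $s$ has a \emph{port} $(a,\lambda)$ for each $\lambda$ in $\Lambda_s$, and this port has type $t(\lambda)$. Each man type $t$ also has an \emph{origin} $o_t$, which stands for being unmatched. Ports and origins are called \emph{nodes}.

The sites are created in generations $0,\ldots,m+1$, and a port belongs to the generation of its site. Generation $0$ consists of the origins and of one \emph{root site} $r_s$ for each woman type $s$. For each node $u$ of generation $i \leq m$ and each label $\lambda$ such that $t(\lambda)$ is the type of $u$, there is a site $a(u,\lambda)$ of type $s(\lambda)$ and generation $i+1$.

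A man is \emph{attached} to the port $(a,\lambda)$ if he has an edge with label $\lambda$ to every woman of $a$. Attaching a man to an origin creates no edges. Let $K_a$ denote the number of women of site $a$. There are two kinds of men.
\begin{itemize}
\item For each pair of distinct nodes of the same type, there is a \emph{comparison group} of $3N$ men attached to both nodes.
\item For each site $a = a(u,\lambda)$, there is a \emph{link group} of $K_a + 2N$ men attached to $u$ and to $(a,\lambda)$.
\end{itemize}
We let $K_a$ be $N$ plus the number of men who are attached to a port of $a$ and do not belong to the link group of $a$. (A root site has no link group.) These men belong to comparison groups or to link groups of the next generation, so the numbers $K_a$ can be defined in decreasing order of generation.

The critical women are those outside the root sites. They can be covered, each site by its own link group. Since $Z$ is solvable, the test market has a solution. We fix one and call it $\mu^*$.

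\subsection{Levels}

A man of type $t$ is \emph{located} at the port $(a,\lambda)$ if $\mu^*$ matches him to a woman of $a$ by an edge with label $\lambda$. He is located at $o_t$ if he is unmatched. He \emph{can use} $o_t$ and the nodes to which he is attached. For distinct nodes $u$ and $u'$, we draw an arc from $u$ to $u'$ if at least $N$ men located at $u$ can use $u'$. We say that $u$ \emph{reaches} $u'$ if there is a directed path, possibly of length zero, from $u$ to $u'$. A node is \emph{occupied} if it is an origin or if at least $N$ men are located there. Every occupied node reaches the origin of its type.

\begin{lemma}
\label{lem:total}
Let $u$ and $u'$ be nodes of the same type $t$, and assume that $u$ is occupied. Then either $u$ reaches $u'$, or $u'$ is occupied and reaches $u$.
\end{lemma}

\begin{proof}
We may assume that $u \neq u'$. At least $N$ men of the comparison group of this pair share a location, which is $u$, $o_t$, or $u'$. In the first two cases $u$ reaches $u'$, because $u$ reaches $o_t$. In the third case $u'$ is occupied and has an arc to $u$.
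\end{proof}

Thus mutual reachability divides the occupied nodes of each type into linearly ordered classes, and the class of the origin is the lowest. We number these classes $0,1,2,\ldots$ from the bottom and let $\lev(u)$ be the number of the class of $u$. A node that is not occupied has level $-1$. By Lemma~\ref{lem:total}, for nodes of the same type,
\begin{equation}
\label{eq:reach}
\lev(u) \geq \max\{0, \lev(u')\} \quad \text{implies that $u$ reaches $u'$.}
\end{equation}

\begin{lemma}
\label{lem:link}
Each root site has at least $N$ women who are unmatched in $\mu^*$. If $a = a(u,\lambda)$ and $\lev(u) \geq 0$, then $\lev(a,\lambda) = \lev(u)$.
\end{lemma}

\begin{proof}
The first claim follows from the choice of $K_a$. For the second, all women of $a$ are matched, so at least $N$ of them are matched to men of the link group of $a$. Hence $(a,\lambda)$ is occupied and has an arc to $u$. At least $2N$ men of the link group are not matched into $a$, so at least $N$ of them are located at $u$ or at least $N$ are located at the origin. Since $u$ reaches the origin, $u$ reaches $(a,\lambda)$ in both cases.
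\end{proof}

The next lemma certifies, in terms of levels alone, that a signature is not in $Z$. A \emph{plan} is a list of at most $m$ triples $(a_j,\lambda_j,\lambda_j')$, where $a_j$ is a site of some type $s$ and $\lambda_j,\lambda_j'$ are elements of $\Lambda_s^+$, not necessarily distinct. We require $a_j = r_s$ if either of them is the vacancy symbol. If $\lambda_j$ is a label, then $(a_j,\lambda_j)$ is the \emph{exit} of index $j$. If $\lambda_j'$ is a label, then $(a_j,\lambda_j')$ is the \emph{entry} of index $j$. The signature of the plan is the multiset of pairs $(\lambda_j,\lambda_j')$ with $\lambda_j \neq \lambda_j'$.

A plan is \emph{feasible} if two conditions hold. First, every exit has nonnegative level. Second, the indices whose entries have positive level can be given distinct \emph{suppliers}. Here a supplier of $j$ is an index, possibly $j$ itself, whose exit has the same type as the entry of $j$ and at least the same level.

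\begin{lemma}
\label{lem:plan}
The signature of a feasible plan does not belong to $Z$.
\end{lemma}

\begin{proof}
For each index with an entry, we use (\ref{eq:reach}) to choose a simple path to that entry. The path starts at the exit of the supplier if the entry has positive level, and at the origin otherwise. For each index that has an exit and has not been used as a supplier, we choose the arc from that exit to the origin. There are at most $2m = N$ paths, and each leaves any node at most once. Hence, for each occurrence of an arc on these paths, we can choose a different man who is located at its tail and can use its head. Move each chosen man to the head of his arc. The number of men at a port then goes up by one for each index that has the port as its entry, and down by one for each index that has it as its exit.

Next, for each $j$, choose a different woman of $a_j$ whose label under $\mu^*$ is $\lambda_j$, and relabel her $\lambda_j'$. There are enough such women, because exits are occupied and by the first claim of Lemma~\ref{lem:link}. Now the number of women of a site $a$ with label $\lambda$ equals the number of men at the port $(a,\lambda)$, and all of these men are attached to that port. Hence some matching $\nu$ realizes the new labels. It covers the critical women, since vacancies are created only at root sites. The signature of the plan is $\sig(\mu^*,\nu)$, which is not in $Z$ because $\mu^*$ is a solution.
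\end{proof}

\subsection{Admissible Vectors}

The \emph{level vector} of a site $a$ of type $s$ is $(\lev(a,\lambda))_{\lambda \in \Lambda_s}$. Two sites may have incomparable level vectors, so these vectors cannot be read as prices directly. However, a triple of a plan involves at most two ports of its site, and this lets us work with a larger set of vectors.

An integer vector $\gamma$ indexed by $\Lambda_s$ is \emph{admissible} if, for all $\lambda$ and $\lambda'$ in $\Lambda_s$, some site $a$ of type $s$ satisfies
\[
\lev(a,\lambda) \geq \gamma_\lambda
\quad\text{and}\quad
\lev(a,\lambda') \leq \gamma_{\lambda'} .
\]
We call $a$ a \emph{witness} of $\gamma$ for $(\lambda,\lambda')$. Every level vector is admissible.

\begin{lemma}
\label{lem:lattice}
The coordinatewise maximum and minimum of two admissible vectors indexed by $\Lambda_s$ are admissible.
\end{lemma}

\begin{proof}
Fix $(\lambda,\lambda')$. For the maximum, use a witness of the vector that is larger in coordinate $\lambda$. For the minimum, use a witness of the vector that is smaller in coordinate $\lambda'$.
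\end{proof}

\section{Salary Scales}
\label{sec:scales}

In this section we select a chain of admissible vectors for each woman type. Informally, a position in the chain is an amount that the woman spends, and its coordinates are the salaries that this amount provides under the various labels. A man should be able to compare two women exactly, so a salary that arises at one woman must also be available at the others. Providing it creates further salaries, and we continue this process to a bounded depth.

A \emph{scale} consists of the following data.
\begin{itemize}
\item For each man type, a finite linearly ordered set $X_t$ of \emph{salaries} with a distinguished element $\zero$. Each salary $x$ has a nonnegative integer \emph{depth} and an integer \emph{height} $h(x)$, and $h$ is nondecreasing on $X_t$.
\item For each woman type, a finite linearly ordered set $Y_s$ of \emph{grades} with greatest element $\top$.
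\item For each label $\lambda$, a strictly increasing map $\sigma_\lambda \colon Y_{s(\lambda)} \to X_{t(\lambda)}$.
\end{itemize}
The \emph{salaries of a grade} $y$ in $Y_s$ are the $\sigma_\lambda(y)$ for $\lambda$ in $\Lambda_s$. We let $v(y)$ denote the vector of their heights.

\begin{lemma}
\label{lem:scale}
There is a scale with the following properties.
\begin{enumerate}
\item[(S1)] Every vector $v(y)$ is admissible, and for the top grade of $Y_s$ it is the level vector of $r_s$.
\item[(S2)] The salaries $\zero$ and $\sigma_\lambda(\top)$ have depth $0$.
\item[(S3)] Let $\lambda$ be a label, and let $x$ in $X_{t(\lambda)}$ have depth $i \leq m$ and satisfy $\zero \leq x \leq \sigma_\lambda(\top)$. Then $x = \sigma_\lambda(y)$ for a grade $y$ whose salaries all have depth at most $i+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Initially each $Y_s$ contains only $\top$. Each $X_t$ contains $\zero$, of height $0$, and a separate salary $\sigma_\lambda(\top)$, of height $\lev(r_{s(\lambda)},\lambda)$, for each label with $t(\lambda) = t$. These salaries have depth $0$ and are ordered by height, with ties broken arbitrarily. We now insert grades and salaries, maintaining (S1), (S2), and the following invariant: the height of a salary of depth $i$ in $X_t$ is the level of a node of type $t$ and generation at most $i$.

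We proceed in rounds $i = 0,\ldots,m$. Round $i$ handles each pair $(x,\lambda)$ as in (S3) for which $x$ has depth $i$, and it creates only salaries of depth $i+1$. Hence the round is finite, and no salary has depth greater than $i+1$ while it runs. If $x$ is already in the image of $\sigma_\lambda$, there is nothing to do.

Otherwise, let $y^+$ be the least grade with $\sigma_\lambda(y^+) > x$, and let $y^-$ be the grade just below $y^+$, if there is one. By the invariant, $h(x) = \lev(u)$ for a node $u$ of type $t(\lambda)$ and generation at most $i$. This level is nonnegative because $x \geq \zero$. Let $\delta$ be the level vector of the site $a(u,\lambda)$. Then $\delta_\lambda = h(x)$ by Lemma~\ref{lem:link}. Define
\[
\gamma = \min\{\max\{\delta, v(y^-)\},\, v(y^+)\},
\]
where here and below any reference to $y^-$ is omitted if $y^-$ does not exist. The vector $\gamma$ is admissible by Lemma~\ref{lem:lattice}. Since $v(y^-) \leq v(y^+)$, we have $v(y^-) \leq \gamma \leq v(y^+)$. Since $\sigma_\lambda(y^-) < x < \sigma_\lambda(y^+)$, we have $\gamma_\lambda = h(x)$.

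Insert a new grade $y$ just below $y^+$ and set $\sigma_\lambda(y) = x$. For each other label $\lambda'$ in $\Lambda_{s(\lambda)}$, let $\sigma_{\lambda'}(y)$ be a new salary of depth $i+1$ and height $\gamma_{\lambda'}$. Because $v(y^-) \leq \gamma \leq v(y^+)$, this salary can be placed strictly between $\sigma_{\lambda'}(y^-)$ and $\sigma_{\lambda'}(y^+)$ so that $h$ remains nondecreasing. All of the maps remain strictly increasing, and $v(y) = \gamma$. Each coordinate of $\gamma$ equals the same coordinate of $\delta$, $v(y^-)$, or $v(y^+)$, so the invariant is preserved. Property (S3) now holds for $(x,\lambda)$, and later insertions do not affect it.
\end{proof}

\section{Stable Marriage under a Blocking Rule}
\label{sec:marriage}

We now give preferences to the men of a market. Each man $p$ reports a transitive and total relation $\succeq_p$ on the set consisting of his edges and $\varnothing$. We write $\succ_p$ for strict preference and $\sim_p$ for indifference. A \emph{mechanism} for the market maps each profile of reports to a matching.

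An \emph{objection} to a matching $\mu$ is an assignment $\nu$ that satisfies two conditions for each man $p$: every edge $e$ of $p$ used by $\nu$ satisfies $e \succeq_p \mu(p)$, and at most one of these edges satisfies $e \sim_p \mu(p)$. Thus a man who is merely indifferent can move only if his partner releases him, and her change is then part of the signature. A man who strictly gains can be recruited without regard to his partner, as in a blocking pair. In particular, the following are objections: any matching in which every matched man is at least as well off as in $\mu$, and the assignment obtained from $\mu$ by giving one woman an edge whose man strictly prefers it to his outcome.

Let $\vac(\nu)$ be the set of critical women $q$ with $\nu(q) = \varnothing$. Given a rule $Z$, an objection $\nu$ \emph{blocks} $\mu$ if $|\vac(\nu)| < |\vac(\mu)|$, or if $\vac(\nu) = \vac(\mu)$ and $\sig(\mu,\nu) \in Z$. In an ordinary market the condition is simply $\sig(\mu,\nu) \in Z$. A matching $\mu$ is \emph{$Z$-stable} if $\mu(p) \succeq_p \varnothing$ for every man $p$ and no objection blocks $\mu$.

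A matching $\mu$ is \emph{label-efficient} if no matching that gives every woman the same label as $\mu$ is weakly preferred by every man and strictly preferred by some man. A mechanism is $Z$-stable or label-efficient if its output has that property for every profile.

\subsection{Algorithm}

Let $Z$ be solvable, and consider an ordinary market with men $p_1,\ldots,p_n$ and $m \geq 1$ women. Algorithm~\ref{alg:main} replaces each edge by a set of parallel \emph{contracts}. A contract specifies a grade and an integer offset, and the offsets serve to resolve ties within a grade. Pairs are always compared lexicographically.

\begin{algorithm}[htb]
\caption{}
\label{alg:main}
\begin{algorithmic}[1]
\State Fix a scale as in Lemma~\ref{lem:scale} and a linear order on $E$, both independent of the reports.
\State Let $b(p_i) = -3mi$ for $1 \leq i \leq n$. Let $B = 3m(n+1)$ and $I = \{-B,\ldots,B\}$.
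\State For an edge $e$ with man $p$ and label $\lambda$, a grade $y$ in $Y_{s(\lambda)}$, and $k$ in $I$, say that the triple $(e,y,k)$ has \emph{cost} $(y,k)$ and \emph{pay} $(\sigma_\lambda(y),k)$. It is a \emph{contract} if its cost is at most $(\top,0)$ and its pay is at least $(\zero,b(p))$.
\State Each woman prefers every one of her contracts to $\varnothing$. She prefers lower cost, and breaks ties by the order on $E$.
\State Each man $p$ ranks his contracts and $\varnothing$ first by $\succeq_p$, then by higher pay, and then by the order on $E$. Here $\varnothing$ has pay $(\zero,0)$ and comes last in that order.
\State Compute the man-optimal stable matching of contracts by DA, and output the matching $\mu$ formed by the underlying edges.
\end{algorithmic}
\end{algorithm}

The rankings of contracts are strict. A matching of contracts is \emph{stable} if every agent weakly prefers it to $\varnothing$ and no contract is preferred by both of its parties to their outcomes. We use two known facts about a finite one-to-one market with contracts and strict rankings. First, DA computes a stable matching that every man weakly prefers to every other stable matching~\cite{GS,HM}. Second, the mechanism that selects this matching is group strategyproof~\cite{DF,HK}. (The results of~\cite{HM,HK} assume substitutability and the law of aggregate demand, both of which hold for a woman who takes at most one contract.)

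Fix a profile. Let $\cost(q)$ be the cost of the contract that woman $q$ holds, or $(\top,0)$ if she is unmatched. Let $\pay(p)$ be the pay of the contract that man $p$ holds, or $(\zero,0)$ if he is unmatched. A contract is \emph{wanted} if its man ranks it above his outcome. By stability, the woman of a wanted contract holds a contract that she prefers to it.

Property (S3) applies only to salaries of small depth, so we first show that no other salaries are paid. If a woman $q$ has a wanted contract, we call the one that she likes best her \emph{rival contract}, and we call its man her \emph{rival}. If her rival is matched, we say that $q$ \emph{points to} his partner. The next lemma is the usual rotation argument~\cite{GI}. The lemma after it is a discrete counterpart of~\cite[Lemma~4]{DG}.

\begin{lemma}
\label{lem:acyclic}
The pointers contain no cycle, and no woman points to herself.
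\end{lemma}

\begin{proof}
Given a cycle or a loop, give each woman on it her rival contract. The result is a matching in which the men of the cycle are better off and the other men are unaffected. Any contract that is wanted in the new matching was wanted in the old one, and it is not one of the rival contracts just assigned. Hence its woman prefers the contract that she now holds. The new matching is therefore stable, which contradicts man-optimality.
\end{proof}

\begin{lemma}
\label{lem:depth}
Let woman $q$ be matched to man $p$, and let $\cost(q) = (y,k)$. Then the salaries of $y$ have depth at most $m$, and $|k - \beta| \leq m$ for some $\beta$ in $\{0\} \cup \{b(p') \mid p' \neq p\}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:acyclic}, following the pointers from $q$ gives a path with $j$ women, where $1 \leq j \leq m$. We prove by induction on $j$ that the salaries of $y$ have depth at most $j$ and that $|k-\beta| \leq j$, where $\beta$ is $0$ or is $b(p')$ for the rival $p'$ of a woman on the path. This suffices, because a woman on the path whose rival is $p$ would point to $q$ and close a cycle.

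If $(y,k) = (\top,0)$, the claim holds with $\beta = 0$ by (S2). Otherwise, the triple on the edge $\mu(q)$ with the next higher cost is a contract, and $p$ wants it. Hence $q$ has a rival contract $(e',y',k')$, and $(y',k')$ is either $(y,k)$ or its immediate successor. Let $p'$ and $\lambda'$ be the man and the label of $e'$. Since the contract is wanted, $e' \succeq_{p'} \mu(p')$. Define
\[
(x,\kappa) =
\begin{cases}
(\zero, b(p')) & \text{if } e' \succ_{p'} \mu(p'), \\
\pay(p') & \text{if } e' \sim_{p'} \mu(p').
\end{cases}
\]
Then $x$ has depth at most $j-1$, and $|\kappa - \beta| \leq j-1$ for some $\beta$ of the required form. This is immediate in the first case, and in the second case if $p'$ is unmatched. Otherwise it is the induction hypothesis for the partner of $p'$. In particular, $-B < \kappa < B$.

The wanted contracts on $e'$ are exactly those with pay at least $(x,\kappa')$, where $\kappa'$ is $\kappa$ or $\kappa+1$. Thus $(\zero,b(p')) \leq (x,\kappa') \leq (\sigma_{\lambda'}(y'),k')$. By (S3), $x = \sigma_{\lambda'}(y'')$ for a grade $y''$ whose salaries have depth at most $j$. Since $\sigma_{\lambda'}$ is strictly increasing, $(y'',\kappa') \leq (y',k')$. Hence $(e',y'',\kappa')$ is a wanted contract, and by the choice of the rival contract, $(y',k') = (y'',\kappa')$. Since $k' > -B$, it follows that $y = y''$ and that $k$ is $\kappa'$ or $\kappa'-1$. Therefore $|k - \kappa| \leq 1$, which completes the induction.
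\end{proof}

For an edge $e$ with label $\lambda$ whose woman has cost $(y,k)$, define $\offer(e) = (\sigma_\lambda(y),k)$. If $e = \mu(p)$, then $\offer(e) = \pay(p)$.

\begin{lemma}
\label{lem:offer}
Let $e$ be an edge of man $p$, and let $\pay(p) = (x,\kappa)$. If $e \succ_p \mu(p)$, then $\offer(e) \leq (\zero,b(p))$. If $e \sim_p \mu(p)$, then $\offer(e) \leq (x,\kappa+1)$.
\end{lemma}

\begin{proof}
Let $(x',\kappa')$ be the claimed bound, and let $q$ and $\lambda$ be the woman and the label of $e$. By (S2) and Lemma~\ref{lem:depth}, $x'$ has depth at most $m$ and $\kappa'$ belongs to $I$. Also $(x',\kappa') \geq (\zero,b(p))$. Suppose that $\offer(e) > (x',\kappa')$. Then $x' \leq \sigma_\lambda(\top)$, so (S3) gives a grade $y'$ with $\sigma_\lambda(y') = x'$, and $(y',\kappa') < \cost(q) \leq (\top,0)$. Hence $(e,y',\kappa')$ is a contract. It is wanted, and $q$ prefers it to her outcome, which contradicts stability.
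\end{proof}

\begin{lemma}
\label{lem:stable}
The output $\mu$ of Algorithm~\ref{alg:main} is $Z$-stable.
\end{lemma}

\begin{proof}
No man holds a contract that he ranks below $\varnothing$, so $\mu(p) \succeq_p \varnothing$ for every $p$. Let $\nu$ be an objection to $\mu$. By Lemma~\ref{lem:plan}, it suffices to construct a feasible plan with signature $\sig(\mu,\nu)$.

The plan has one triple $(a_q,\lambda_q,\lambda_q')$ for each woman $q$, where $\lambda_q$ and $\lambda_q'$ are her labels under $\mu$ and $\nu$. Let $y_q$ be the grade in $\cost(q)$. If neither $\lambda_q$ nor $\lambda_q'$ is a vacancy symbol, let $a_q$ be a witness of $v(y_q)$ for $(\lambda_q,\lambda_q')$. Otherwise let $a_q$ be the root site of her type. We claim that the exit and the entry of $q$, when they exist, satisfy
\begin{equation}
\label{eq:witness}
\lev(a_q,\lambda_q) \geq h(\sigma_{\lambda_q}(y_q))
\quad\text{and}\quad
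\lev(a_q,\lambda_q') \leq h(\sigma_{\lambda_q'}(y_q)).
\end{equation}
For a witness this holds by definition. For a root site, whose level vector is $v(\top)$, the first inequality holds because $y_q \leq \top$. The second is needed only if $q$ is unmatched in $\mu$, and then $y_q = \top$.

If $q$ has an exit, then $\sigma_{\lambda_q}(y_q)$ is the salary of her partner, which is at least $\zero$. So every exit has nonnegative level. Now suppose that the entry of $q$ has positive level, and let $p$ be the man of the edge $e = \nu(q)$. By (\ref{eq:witness}), the salary in $\offer(e)$ exceeds $\zero$. Lemma~\ref{lem:offer} then implies that $e \sim_p \mu(p)$, that $p$ is matched in $\mu$ to some woman $q'$, and that
\[
\sigma_{\lambda_q'}(y_q) \leq \sigma_{\lambda_{q'}}(y_{q'}).
\]
The entry of $q$ and the exit of $q'$ both have the type of $p$. By (\ref{eq:witness}) and the monotonicity of $h$, the index $q'$ is a supplier of $q$. These suppliers are distinct, because $\nu$ uses at most one edge of $p$ that he ranks equal to $\mu(p)$. Hence the plan is feasible.
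\end{proof}

The offsets $b(p)$ act as the priorities of the men do in~\cite{DLP,DLP2}. They exclude improvements that a rule cannot see.

\begin{lemma}
\label{lem:efficient}
The output $\mu$ of Algorithm~\ref{alg:main} is label-efficient.
\end{lemma}

\begin{proof}
Suppose that a matching $\nu$ gives every woman the same label as $\mu$, that every man weakly prefers $\nu$, and that some man strictly gains. Among the men who strictly gain, let $p$ minimize $b(p)$. He is matched in $\nu$.

For a man who is matched in $\nu$, let his \emph{follower} be the partner in $\mu$ of his partner in $\nu$. Distinct men have distinct followers. Since the labels agree, the pay of the follower of a man $p''$ equals $\offer(\nu(p''))$. Starting from $p$, pass to followers until we arrive at a man $p'$ who is unmatched in $\nu$ or who strictly gains. This takes between $1$ and $m$ steps, since the sequence either ends or returns to $p$. By Lemma~\ref{lem:offer}, the pay after the first step is at most $(\zero,b(p))$, and each further step raises the bound on the offset by one. Hence
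\begin{equation}
\label{eq:low}
(\zero,b(p')) \leq \pay(p') \leq (\zero, b(p)+m).
\end{equation}

If $p'$ is unmatched in $\nu$, then $\mu(p') \sim_{p'} \varnothing$. He ranks his contract above $\varnothing$, so $\pay(p') \geq (\zero,0)$, contrary to (\ref{eq:low}). Thus $p'$ strictly gains, and $b(p) \leq b(p') \leq b(p)+m$. The numbers $0,b(p_1),\ldots,b(p_n)$ are at least $3m$ apart, so $p' = p$. By (\ref{eq:low}), the offset in $\pay(p)$ is within $m$ of $b(p)$. By Lemma~\ref{lem:depth}, it is also within $m$ of another of these numbers, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:ordinary}
Let $Z$ be a solvable blocking rule. For every ordinary market over its template, Algorithm~\ref{alg:main} is a group strategyproof, $Z$-stable, and label-efficient mechanism.
\end{theorem}

\begin{proof}
In view of Lemmas~\ref{lem:stable} and~\ref{lem:efficient}, only group strategyproofness remains. The contracts and the rankings of the women do not depend on the reports. The ranking of a man depends only on his own report, and it preserves the strict comparisons in that report. Suppose that a set of men all strictly gain by misreporting. Then each of them obtains an outcome that is higher in the ranking of contracts induced by his true preferences. This contradicts the group strategyproofness of DA.
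\end{proof}

\subsection{Critical Women}

We reduce a market with critical women to an ordinary market over a larger template. The \emph{doubled template} has, in addition to each woman type $s$, a \emph{marked} copy of $s$ with its own copies of the labels in $\Lambda_s$. Given $Z$, let $\bar{Z}$ consist of the multisets of changes of the following two kinds.
\begin{itemize}
\item More changes begin with a marked vacancy symbol than end with one.
\item No change involves a marked vacancy symbol, and erasing the marks gives a member of $Z$.
\end{itemize}
Given a market over the original template, mark its critical women and then declare no woman critical. An objection blocks a matching under $\bar{Z}$ in the resulting ordinary market if and only if it blocks under $Z$ in the given market.

\begin{lemma}
\label{lem:double}
If $Z$ is solvable, then so is $\bar{Z}$.
\end{lemma}

\begin{proof}
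Consider a market over the doubled template whose critical set $Q_0$ can be covered. Choose a matching that covers $Q_0$ and, subject to this, as many marked women as possible. Let $Q_1$ be the set of marked women that it covers. Erase the marks, and let $\mu$ be a solution for $Z$ with critical set $Q_0 \cup Q_1$. Let $\nu$ be any matching that covers $Q_0$. Then $\sig(\mu,\nu)$ is not of the first kind, by the choice of $Q_1$. If it were of the second kind, then $\nu$ would cover $Q_0 \cup Q_1$, contrary to the choice of $\mu$.
\end{proof}

\begin{theorem}
\label{thm:main}
For a blocking rule $Z$, the following statements are equivalent, where markets range over all markets over its template, with or without critical women.
\begin{enumerate}
\item[(a)] The rule $Z$ is solvable.
\item[(b)] Every market has a $Z$-stable matching for every profile of weak preferences.
\item[(c)] Every market has a strategyproof $Z$-stable mechanism.
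\item[(d)] Every market has a group strategyproof, $Z$-stable, and label-efficient mechanism.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (a) implies (d) by Lemma~\ref{lem:double} and Theorem~\ref{thm:ordinary} applied to $\bar{Z}$. Clearly (d) implies (c), and (c) implies (b). Assume (b), and consider a market in which $Q_0$ can be covered. Let every man be indifferent among all of his edges and $\varnothing$. Then the objections to any matching are exactly the matchings. Hence a $Z$-stable matching covers $Q_0$ and is a solution, which gives (a).
\end{proof}

\section{Applications}
\label{sec:apps}

To apply Theorem~\ref{thm:main}, we write the desired guarantees as a blocking rule and solve the rule on one graph at a time. The solutions for different graphs need not be related in any way.

\subsection{Pareto-Stability}

We first rederive the marriage result of Domani\c{c}, Lam, and Plaxton~\cite{DLP,DLP2}, without their bound on the running time.

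\begin{corollary}
The marriage model with incomplete and weak preferences on both sides has a group strategyproof Pareto-stable mechanism.
\end{corollary}

\begin{proof}
Represent the preferences of each woman $q$ by a utility function $\psi_q$ with $\psi_q(\varnothing) = 0$. Use one man type, a separate type for each woman $q$, and a label $(q,c)$ of weight $c$ for each value $c$ of $\psi_q$. Join each man $p$ to $q$ by an edge with label $(q,\psi_q(p))$. Give each woman $q$ a dummy man who has one edge, with label $(q,0)$, and who is indifferent between that edge and $\varnothing$. Make every woman critical, and take the mechanism of Theorem~\ref{thm:main}(d) for the weight rule.

The output matches every woman, since otherwise adding her dummy would block it. We regard a woman who is matched to her dummy as unmatched. No woman has a partner of negative utility, since replacing him by her dummy would block. No man and woman strictly prefer each other to their outcomes, since giving her their edge would block. Finally, a Pareto-dominating matching, completed with dummies, is an objection. It blocks if some woman strictly gains, and it contradicts label-efficiency otherwise.
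\end{proof}

\subsection{Two Objectives}

A school district may want priorities to decide which students are turned away, and operating costs to decide which seats stay empty. We show that these wishes are compatible with strategyproofness, however the two objectives are related.

Let $G = (P,Q,E)$ be a simple bipartite graph with two arbitrary real weight functions $w_1$ and $w_2$ on $E$. Two matchings differ by a \emph{displacement chain} if their symmetric difference is a single path whose ends are both men. They differ by a \emph{vacancy chain} if it is a single path whose ends are both women.

We use $G$ itself as the template, so that every agent of $G$ is a type and every edge is a label. Let $Z$ consist of the following multisets.
\begin{enumerate}
\item[(Z1)] Those in which more changes begin with a vacancy symbol than end with one.
\item[(Z2)] The signatures $\sig(M,M')$, where the matchings $M$ and $M'$ of $G$ differ by a displacement chain and $w_1(M') > w_1(M)$.
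\item[(Z3)] The signatures $\sig(M,M')$, where the matchings $M$ and $M'$ of $G$ differ by a vacancy chain and $w_2(M') > w_2(M)$.
\item[(Z4)] The nonempty multisets without vacancy symbols in which every change strictly increases both $w_1$ and $w_2$.
\end{enumerate}

\begin{lemma}
\label{lem:two}
The rule $Z$ is solvable.
\end{lemma}

\begin{proof}
Consider a market over this template in which $Q_0$ can be covered. Its edges inherit $w_1$ and $w_2$ from their labels. Call an agent \emph{avoidable} if some maximum-cardinality matching leaves the agent unmatched. By K\H{o}nig's theorem, a minimum vertex cover contains no avoidable agent, so no edge joins two avoidable agents. Let $w$ agree with $w_2$ on the edges of avoidable women and with $w_1$ on all other edges. Augmenting a matching never uncovers a vertex, so some maximum-cardinality matching covers $Q_0$. Among these, let $\mu$ maximize $w$.

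Suppose that a matching $\nu$ covers $Q_0$ and that $\sig(\mu,\nu) \in Z$. The signature is not of kind (Z1), because $\mu$ has maximum cardinality. In the other cases $|\nu| = |\mu|$, so it suffices to show that $w(\nu) > w(\mu)$. For (Z4) this is immediate.

For the two remaining kinds, view each change as an arc from the man type of the old label to the man type of the new label, treating all vacancy symbols as one additional type $*$. The arcs form a simple path avoiding $*$ in case (Z2), and a simple cycle through $*$ in case (Z3). Both matchings have maximum cardinality, so each component of their symmetric difference is a cycle, a path between two men, or a path between two women. The changes on a cycle form a closed walk avoiding $*$, so there are none. The changes on a path between two women form a nonempty closed walk through $*$, and only such components produce arcs at $*$.

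Hence in case (Z2) all changes occur on paths between two men. Every man on such a path is avoidable, so no woman on it is. Therefore $w(\nu) - w(\mu) = w_1(M') - w_1(M) > 0$. In case (Z3) all changes occur on a single path between two women. Every woman on this path is avoidable, so $w(\nu) - w(\mu) = w_2(M') - w_2(M) > 0$.
\end{proof}

The weight function in this proof depends on the graph, and so the men could influence it through their reports. Theorem~\ref{thm:ordinary} removes this difficulty.

\begin{theorem}
\label{thm:two}
For every simple bipartite graph $G$ and all public weight functions $w_1$ and $w_2$, there is a group strategyproof mechanism whose output $\mu$ satisfies $\mu(p) \succeq_p \varnothing$ for every man $p$ and has the following properties. Let $\nu$ be any matching in which every matched man is at least as well off as in $\mu$.
\begin{enumerate}
\item[(i)] We have $|\nu| \leq |\mu|$.
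\item[(ii)] If $\mu$ and $\nu$ differ by a displacement chain, then $w_1(\nu) \leq w_1(\mu)$.
\item[(iii)] If $\mu$ and $\nu$ differ by a vacancy chain, then $w_2(\nu) \leq w_2(\mu)$.
\end{enumerate}
Suppose in addition that each woman ranks her neighbors by $w_1$, ranks $\varnothing$ strictly below them, and ranks all other men strictly below $\varnothing$. Then $\mu$ is weakly stable. If each woman's ranking of her neighbors is strict and is also induced by $w_2$, then $\mu$ is Pareto-stable.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:ordinary} and Lemma~\ref{lem:two} to $G$, viewed as an ordinary market over itself. The matching $\nu$ is an objection, so (i), (ii), and (iii) follow from (Z1), (Z2), and (Z3). If a man and a woman strictly prefer each other to their outcomes, then giving her their edge is an objection. Its signature is of kind (Z1) if she is unmatched and of kind (Z2) otherwise, so there is no such pair. Under the last hypothesis, a Pareto-dominating matching is an objection that keeps every matched woman matched. Its signature is of kind (Z1) if it matches an additional woman and of kind (Z4) otherwise, so there is no such matching.
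\end{proof}

\subsection{Further Discussion}

Theorem~\ref{thm:ordinary} has a consequence that does not mention incentives. Given a solvable rule and a labeled graph, there is one multigraph with strict rankings that solves every subgraph: DA, run on the copies of the edges of the subgraph, returns a solution for it. To see this, let each man rank his edges in the subgraph equally and above $\varnothing$, and his other edges below $\varnothing$.

The impossibility results cited in Section~\ref{sec:intro} show that some restriction on the stability notion is needed. Man-optimality~\cite{EE08,Kesten} rejects a matching because men would strictly gain, whatever happens to the labels. Maximum size~\cite{HMY} rejects a matching in favor of one that moves men to worse partners. A blocking rule does neither, since it asks the men only for their consent.

Critical women are used in the proof of Theorem~\ref{thm:ordinary} only to keep the sites of the test market full. For some rules they can be dropped from the hypothesis. Suppose that $Z$ contains every multiset of kind (Z1), that no other member of $Z$ involves a vacancy symbol, and that every ordinary market has a solution. Given a coverable set $Q_0$, take a maximum-cardinality matching that covers it, delete the women that it misses, and solve the remaining ordinary market. The solution covers all remaining women, and it is a solution of the original market. Hence such a rule is solvable. We do not know whether existence in ordinary markets suffices for all rules. We also leave open which solvable rules admit polynomial-time strategyproof mechanisms.

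\appendix

\section{Discussion of the Fixed-Ranking Approach}
\label{app:ranking}

When every man has at most one tier of acceptable women and strictly prefers it to $\varnothing$, the mechanisms of~\cite{DLP,IKK,KS} return a best available matching under a ranking of matchings that is fixed in advance. We show that no such ranking guarantees properties (i)--(iii) of Theorem~\ref{thm:two}.

Consider the graph with the following edges and weights.
\[
\begin{array}{c|cccccc}
 & p_1q_1 & p_2q_1 & p_1q_2 & p_2q_2 & p_3q_2 & p_1q_3 \\ \hline
w_1 & 10 & 2 & 5 & 4 & 3 & 1 \\
w_2 & 2 & 1 & 10 & 2 & 1 & 8
\end{array}
\]
Under both functions, each woman strictly prefers the neighbors with lower indices, so the mechanism of Theorem~\ref{thm:two} is Pareto-stable here. Let $M = \{p_1q_1, p_2q_2\}$ and $M' = \{p_1q_2, p_2q_1\}$. In both profiles below, each man is indifferent among the women he accepts, and (i) forces the output to have two edges.

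In the first profile, $p_1$ and $p_2$ accept $q_1$ and $q_2$, and $p_3$ accepts $q_2$. The available matchings with two edges are $M$, $M'$, $M_1 = \{p_1q_1, p_3q_2\}$, and $M_2 = \{p_2q_1, p_3q_2\}$. Their $w_1$-weights are $14$, $7$, $13$, and $5$. Displacement chains lead from $M'$ and from $M_2$ to $M_1$, and from $M_1$ to $M$. By (ii), the output must be $M$.

In the second profile, $p_1$ accepts all three women, $p_2$ accepts $q_1$ and $q_2$, and $p_3$ accepts no one. The available matchings with two edges are $M$, $M'$, $M_3 = \{p_1q_3, p_2q_1\}$, and $M_4 = \{p_1q_3, p_2q_2\}$. Their $w_2$-weights are $4$, $11$, $9$, and $10$. Vacancy chains lead from $M$ to $M_4$, and from $M_3$ and from $M_4$ to $M'$. By (iii), the output must be $M'$.

Both $M$ and $M'$ are available in both profiles. A ranking whose best available matchings always satisfy (i)--(iii) would therefore have to place each of them strictly above the other.

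\end{document}
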